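# An Elementary Proof that the Bayesian Sample Complexity is Determined by its Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian predictor with finitely many hypotheses observes an i.i.d. process until the posterior probability of the true hypothesis reaches a threshold. Prijatelj, Ireland, and Scheirer state that the number of observations has finite moments, that these moments determine its distribution, and that its mean is given by an entropy formula. We give a short proof of the first two assertions in full generality. It uses no posterior consistency theorem, no determinacy criterion, no analytic continuation, and no uniqueness theorem for transforms. The moments are placed in one power series that converges everywhere, and averaging this series against a cosine returns each probability. The entropy formula is false as printed because it omits an overshoot term. We prove the exact formula and determine when the printed one holds.

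## I. Introduction

To identify a source is to watch it until one explanation stands out. Someone who is handed one of two differently biased coins can toss it until they are confident which coin they hold. The number of tosses is random, and its distribution describes the cost of that confidence.

Prijatelj, Ireland, and Scheirer [1] call this number the *sample complexity*. Their main result is Theorem 11, "Partial Identification of an I.I.D. Process with Probability $p$." It says that the sample complexity is determined by its moments, all of which are finite, and it gives an expression for the mean. Their argument appeals to Doob's consistency theorem and then infers determinacy from nonnegativity and finiteness of the moments. That inference needs a further hypothesis, as the lognormal distribution shows [2].

The simplest rigorous route we know in the literature has three parts. Baum and Veeravalli [3] bound the tail of a posterior threshold time exponentially. A finite exponential moment implies determinacy [4, Theorem 30.1]. Wald's identity [5] handles the mean. The first and third parts are brief, and nearly all the machinery lies in the second. There the characteristic function is expanded about an arbitrary point, equality of two such functions is continued from interval to interval, and the uniqueness theorem, derived from Fourier inversion, is applied.

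We remove that machinery. Continuation is needed because the moment series of $E[e^{isN}]$ may converge only near $s=0$. The moment series of $E[\cos(s\sqrt N)]$ converges for every $s$, so there is nothing to continue. Since $N$ is discrete, the integral of a product of two cosines then replaces the inversion theorem. The Appendix credits the classical ideas involved.

### A. Contributions

After fixing the notation and the problem, we proceed as follows.

1. In Section IV, we prove the theorem using only elementary calculus and the standard rules for exchanging sums, limits, and integrals. Determinacy is proved among all distributions on the real line.
2. In Section IV-A, we give a counterexample to the printed mean formula and characterize when it is exact. This formula is the only part of the theorem that we alter.
3. In Section IV-B, we recover the distribution from finitely many moments with an explicit error, and we show that it is computable.

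## II. Notation

The alphabet $\mathcal X$ is finite or countable, and logarithms have base 2. Each hypothesis $\theta$ in a finite set $\mathbf\Theta$ specifies a probability mass function $P_\theta$ on $\mathcal X$. The prior is $\pi$. For a word $w=x_1\cdots x_t$, the likelihood, the predictor's mixture, and the posterior are

$$
P_\theta(w)=\prod_{i=1}^tP_\theta(x_i),\qquad
M(w)=\sum_{\theta\in\mathbf\Theta}\pi(\theta)P_\theta(w),\qquad
\pi(\theta\mid w)=\frac{\pi(\theta)P_\theta(w)}{M(w)} .
$$

The observations $X_1,X_2,\dots$ are i.i.d. with law $P_\psi$, where $\psi\in\mathbf\Theta$ and $\pi(\psi)>0$. We write $X_1^t=X_1\cdots X_t$. Almost surely $M(X_1^t)>0$ for all $t$, so the posterior is defined. The prior surprisal and the entropy are

$$
I=-\log\pi(\psi),\qquad H=E[-\log P_\psi(X_1)] .
$$

A *stopping time* is a random time $\tau\ge1$ such that each event $\{\tau\le t\}$ depends only on $X_1^t$. For an almost surely finite stopping time, put

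$$
H_\otimes(\tau)=E[-\log M(X_1^\tau)] .
$$

For a constant $\tau=t$, this is the cross entropy written $H_\otimes(X_1^t\,\|\,\hat X_1^t)$ in [1]. Finally, $\operatorname{sinc}u=(\sin u)/u$, with $\operatorname{sinc}0=1$.

## III. Problem Setting & Statement

**Definition 1.** The hypothesis $\psi$ is **identifiable** if $P_\theta\ne P_\psi$ for every $\theta\ne\psi$.

**Definition 2.** For $0<p<1$, the **sample complexity** is

$$
N=\inf\{t\ge1:\pi(\psi\mid X_1^t)\ge p\}.
$$

*Remark.* This is the stopping rule fixed in the proof of [1, Theorem 11]. That theorem also assumes that the hypotheses are computable and that every prior mass is below $p$. The latter assumption only excludes stopping at time zero, and Theorem 1 below needs neither.

**Definition 3.** A random variable with finite moments $m_k$ is **determined by its moments** if every real random variable $Y$ with $E[Y^k]=m_k$ for all $k\ge0$ has the same distribution.

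The theorem of [1] asserts that, for identifiable $\psi$, the sample complexity is a random variable on the positive integers that has finite moments and is determined by them. It also gives the mean as

$$
\frac{-I+H_\otimes(t)-\log p}{H}. \tag{1}
$$

Expression (1) presupposes $0<H<\infty$ and leaves $t$ unspecified. We treat all stopping times of finite mean at once, which covers both a constant $t$ and the choice $t=N$.

## IV. The Distribution of the Sample Complexity

**Theorem 1.** (Moments and Mean of the Sample Complexity) *Let $\mathbf\Theta$ be finite, let $\psi$ be identifiable with $\pi(\psi)>0$, and let $0<p<1$.*

*(a) There are $C<\infty$ and $0<\rho<1$ such that $P(N>t)\le C\rho^t$ for all $t\ge1$. In particular, $N$ is almost surely finite.*

*(b) The moments $m_k=E[N^k]$ are finite, and $N$ is determined by them.*

*(c) If $0<H<\infty$, then every stopping time $\tau$ of finite mean, including $N$, satisfies*

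$$
E[\tau]=\frac{-I+H_\otimes(\tau)-\log p-\Delta(\tau)}{H},
\qquad
\Delta(\tau)=E\left[\log\frac{\pi(\psi\mid X_1^\tau)}{p}\right]. \tag{2}
$$

*Proof.* **(a)** For each $\theta\ne\psi$, identifiability gives

$$
\rho_\theta:=\sum_x\sqrt{P_\psi(x)P_\theta(x)}
=1-\frac12\sum_x\Big(\sqrt{P_\psi(x)}-\sqrt{P_\theta(x)}\Big)^2<1 .
$$

Choose $\rho\in(0,1)$ at least as large as all of these numbers, and put $c=p/\big((1-p)\pi(\psi)\big)$. If $\pi(\psi\mid w)<p$, then

$$
(1-p)\pi(\psi)P_\psi(w)<p\sum_{\theta\ne\psi}\pi(\theta)P_\theta(w).
$$

Hence some $\theta\ne\psi$ has $P_\psi(w)\le cP_\theta(w)$, and so $P_\psi(w)\le\sqrt{cP_\psi(w)P_\theta(w)}$. Summing over such words of length $t$ gives

$$
P(N>t)\le\sqrt c\sum_{\theta\ne\psi}\sum_{w\in\mathcal X^t}\sqrt{P_\psi(w)P_\theta(w)}
=\sqrt c\sum_{\theta\ne\psi}\rho_\theta^{\,t}
\le|\mathbf\Theta|\sqrt c\,\rho^t .
$$

**(b)** Fix $a>0$ with $e^a\rho<1$. By (a), $E[e^{aN}]<\infty$, so all moments are finite. Let $Y$ be any real random variable with the same moments. The series of $\cosh$ has nonnegative terms, so $E[\cosh aY]=E[\cosh aN]<\infty$.

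For $s\ge0$, define

$$
f_s(y)=\sum_{k\ge0}\frac{(-s^2y)^k}{(2k)!}
=\begin{cases}\cos(s\sqrt y),&y\ge0,\\ \cosh(s\sqrt{-y}),&y<0.\end{cases}
$$

Since $s\sqrt{|y|}\le a|y|+s^2/(4a)$, the absolute values of the terms sum to at most $2e^{s^2/(4a)}\cosh ay$. We may therefore take expectations term by term, for both $Y$ and $N$:

$$
E[f_s(Y)]=F(s):=\sum_{k\ge0}\frac{(-s^2)^km_k}{(2k)!}=E[\cos(s\sqrt N)]\le1 . \tag{3}
$$

For all real $y$ we have $f_s(y)\ge-1+\frac12s^2\max(-y,0)$. Thus (3) gives $s^2E[\max(-Y,0)]\le4$ for every $s$, which forces $Y\ge0$ almost surely.

For an integer $n\ge1$ and real $y\ge0$, the product formula for cosines gives

$$
\frac2S\int_0^S\cos(s\sqrt y)\cos(s\sqrt n)\,ds
=\operatorname{sinc}\big(S(\sqrt y-\sqrt n)\big)+\operatorname{sinc}\big(S(\sqrt y+\sqrt n)\big). \tag{4}
$$

This is at most $2$ in absolute value. As $S\to\infty$, it tends to $1$ if $y=n$ and to $0$ otherwise. Put $y=Y$ and take expectations. By Fubini's theorem and bounded convergence,

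$$
P(Y=n)=\lim_{S\to\infty}\frac2S\int_0^SF(s)\cos(s\sqrt n)\,ds . \tag{5}
$$

The right side depends only on the moments, so $P(Y=n)=P(N=n)$ for every $n\ge1$. These probabilities sum to one, so $Y$ and $N$ have the same distribution.

**(c)** The event $\{\tau\ge t\}$ depends only on $X_1^{t-1}$ and is therefore independent of $X_t$. Summing nonnegative terms,

$$
E[-\log P_\psi(X_1^\tau)]
=\sum_{t\ge1}E\big[\mathbf 1_{\{\tau\ge t\}}\,(-\log P_\psi(X_t))\big]
=H\,E[\tau].
$$

Bayes' rule reads $\pi(\psi)P_\psi(w)=M(w)\pi(\psi\mid w)$. Put $w=X_1^\tau$, apply $-\log$, and take expectations:

$$
I+H\,E[\tau]=H_\otimes(\tau)+E[-\log\pi(\psi\mid X_1^\tau)]. \tag{6}
$$

The left side is finite and both terms on the right are nonnegative, so both are finite. The last term equals $-\log p-\Delta(\tau)$, which gives (2). ∎

*Remark.* The hypotheses may have different supports, and the false ones may coincide with each other. Parts (a) and (b) place no condition on $H$. When $H$ is zero or infinite, the undivided identity (6) still holds in $[0,\infty]$.

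*Remark.* The proof of (b) uses only that $N$ takes positive integer values and satisfies (a). It therefore also covers the first time $t\ge1$ at which *any* hypothesis reaches posterior probability $p$, since that time is at most $N$. If every hypothesis is identifiable, it covers the predictor's view as well, in which $\psi$ is drawn from the prior. In that case one averages finitely many bounds of the form (a).

### A. When the Printed Mean is Exact

**Corollary 1.** (The Overshoot) *In the setting of Theorem 1, let $0<H<\infty$.*

1. *For a constant $t\ge1$, expression (1) equals $t$ if and only if $E[-\log\pi(\psi\mid X_1^t)]=-\log p$.*
2. *With $H_\otimes(N)$ in place of $H_\otimes(t)$, expression (1) lies between $E[N]$ and $E[N]+\log(1/p)/H$. It equals $E[N]$ if and only if $\pi(\psi\mid X_1^N)=p$ almost surely.*

*Proof.* By (2), expression (1) formed with $H_\otimes(\tau)$ equals $E[\tau]+\Delta(\tau)/H$. Taking $\tau=t$ proves the first claim. Taking $\tau=N$ and using $p\le\pi(\psi\mid X_1^N)\le1$ proves the second. ∎

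*Remark.* The first claim is the relation actually derived in [1]. It concerns a time at which the expected posterior surprisal meets the threshold. Such a time need not be the expected time at which the surprisal meets the threshold.

The overshoot cannot be dropped. Let $P_\psi$ be uniform on $\{0,1\}$, let its only rival be uniform on $\{2,3\}$, and take the uniform prior and $p=3/4$. All assumptions of [1, Theorem 11] hold. One observation settles the question, so $N=1$. Also $H=I=1$ and $H_\otimes(t)=t+1$, so (1) equals

$$
t+\log(4/3).
$$

This differs from $E[N]=1$ for every integer $t$, including $t=N=E[N]$.

The failure does not depend on disjoint supports. Let the true coin show heads with probability $2/3$ and its rival with probability $1/3$, again with the uniform prior. The posterior odds are $2^D$, where $D$ is the number of heads minus the number of tails. For every $p\in(1/2,2/3]$, sampling stops when $D$ first equals $1$, with posterior probability $2/3$. By the second claim of Corollary 1, the stopped form of (1) is exact at $p=2/3$ and too large at every other $p$ in this interval.

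### B. Computing the Distribution

Formula (5) becomes a finite approximation when the series and the average are truncated.

**Corollary 2.** (Recovery from Finitely Many Moments) *In the setting of Theorem 1, for integers $n,K\ge1$ and real $S>0$,*

$$
\left|P(N=n)-\sum_{k=0}^{K-1}\frac{(-1)^km_k}{(2k)!}\cdot\frac2S\int_0^Ss^{2k}\cos(s\sqrt n)\,ds\right|
\le\frac{2\sqrt{n+1}}S+\frac{2m_KS^{2K}}{(2K+1)!}.
$$

*The right side can be made arbitrarily small by choosing first $S$ and then $K$.*

*Proof.* At a positive integer $y\ne n$, the absolute value of (4) is at most

$$
\frac1{S|\sqrt y-\sqrt n|}+\frac1{S(\sqrt y+\sqrt n)}
=\frac{2\sqrt{\max(y,n)}}{S|y-n|}\le\frac{2\sqrt{n+1}}S .
$$

At $y=n$, it differs from $1$ by at most $1/(2S\sqrt n)$. Hence the average in (5) is within $2\sqrt{n+1}/S$ of $P(N=n)$.

By Taylor's theorem for the cosine, keeping the terms $k<K$ of $F(s)=E[\cos(s\sqrt N)]$ changes it by at most $m_Ks^{2K}/(2K)!$. Integrating gives the second error term. For fixed $S$, that term tends to zero as $K\to\infty$ because the series in (3) converges absolutely. ∎

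The next statement is the computational consequence announced in [1]. Theorem 1 does not depend on it.

**Corollary 3.** (Computability) *In the setting of Theorem 1, fix an instance with a finite alphabet in which $p$ and all $\pi(\theta)$ and $P_\theta(x)$ are computable numbers. Then some program approximates the distribution of $N$ in total variation, and each moment of $N$, to any requested precision.*

*Proof.* Let $v$ be the finite vector of these numbers. For each word $w$, the stopping test asks for the sign of $\pi(\psi)P_\psi(w)-pM(w)$, which is a polynomial in $v$ with integer coefficients. If $v$ is rational, exact arithmetic decides the sign.

In general, the rational polynomials that vanish at $v$ form an ideal. Every ideal of $\mathbb Q[z_1,\dots,z_d]$ is finitely generated, and membership is decidable from a list of generators [6, Ch. 2]. A program that stores such a list for this instance can recognize a zero value. It finds the sign of a nonzero value by approximating $v$.

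Enumerating the words of length $n$ now computes $P(N=n)$ to any precision. Let the program also store rational constants $C$ and $\rho$ valid in Theorem 1(a). Discarding the values $n>t$ loses at most $C\rho^t$ of the probability and at most $C\sum_{n>t}n^k\rho^{n-1}$ of $m_k$. Both bounds are computable and tend to zero. ∎

## V. Conclusion

Identifiability gives the sample complexity a geometric tail. That tail makes the moment series of $E[\cos(s\sqrt N)]$ converge everywhere, and one elementary integral recovers the distribution from the series. This proves the finiteness and determinacy assertions of [1, Theorem 11] without the general theory of the moment problem. Bayes' rule at the stopping time gives the mean, which agrees with the printed expression exactly when the posterior does not overshoot its threshold.

## Appendix: Background and Related Works

### A. Sequential Testing and Posterior Concentration

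Exponential tail bounds for sequential tests go back to Stein [7]. The closest result to Theorem 1(a) is the bound of Baum and Veeravalli [3] for the multihypothesis posterior threshold test. Our proof of (a) is their square-root likelihood argument written as a sum over words, and we claim no novelty for it. The number $\rho_\theta$ is the Bhattacharyya coefficient, or Hellinger affinity. Birgé [8, Section 2] uses it in the same way for posteriors on finite or countable sets.

### B. The Moment Problem

That a finite exponential moment implies determinacy is classical and is known as Cramér's condition. Lin [9] surveys this criterion and its proofs. Passing to the square root of a nonnegative variable is also classical. It appears in Hardy's criterion [10] and in the symmetrization that links the moment problems on the half-line and the line [9]. The function $F$ in (3) is the characteristic function of $\sqrt N$ with an independent fair sign, and (5) is the usual mean-value formula for an atom.

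Our contribution is to combine these devices so that no general theorem is needed. The square root removes the continuation step, the hyperbolic branch of the same series excludes negative mass, and discreteness reduces inversion to (4).

### C. Entropy of Stopped Sequences

The first display in the proof of Theorem 1(c) is Wald's identity [5], with its standard proof. Ekroot and Cover [11] established it in the form of an identity for the entropy of a randomly stopped sequence. The decomposition (6) at a constant time appears in [1].

## References

[1] D. S. Prijatelj, T. J. Ireland, and W. J. Scheirer, "Identifying information from observations with uncertainty and novelty," arXiv:2501.09331. Numbering follows the version with the April 2026 running head.

[2] C. C. Heyde, "On a property of the lognormal distribution," *J. Roy. Statist. Soc. Ser. B*, vol. 25, pp. 392–393, 1963.

[3] C. W. Baum and V. V. Veeravalli, "A sequential procedure for multihypothesis testing," *IEEE Trans. Inf. Theory*, vol. 40, no. 6, pp. 1994–2007, 1994.

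[4] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.

[5] A. Wald, "On cumulative sums of random variables," *Ann. Math. Statist.*, vol. 15, pp. 283–296, 1944.

[6] D. Cox, J. Little, and D. O'Shea, *Ideals, Varieties, and Algorithms*, 4th ed. Springer, 2015.

[7] C. Stein, "A note on cumulative sums," *Ann. Math. Statist.*, vol. 17, pp. 498–499, 1946.

[8] L. Birgé, "About the non-asymptotic behaviour of Bayes estimators," arXiv:1402.3695, 2014.

[9] G. D. Lin, "Recent developments on the moment problem," arXiv:1703.01027, 2017.

[10] G. H. Hardy, "On Stieltjes' 'problème des moments'," *Messenger of Math.*, vols. 46–47, 1917–1918.

[11] L. Ekroot and T. M. Cover, "The entropy of a randomly stopped sequence," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, pp. 1641–1644, 1991.
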